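# The $n^{2/3}$ Barrier for Nonconvex SVRG and SAGA

Claude

*Autonomous unpublished manuscript*

## Abstract

SVRG and SAGA find an $\epsilon$-stationary point of an average of $n$ smooth nonconvex functions with $O(n+n^{2/3}L\Delta/\epsilon^2)$ gradient evaluations, while recursive estimators replace $n^{2/3}$ by $\sqrt n$. It has been unclear whether this gap comes from the methods or from their analysis. We prove that it comes from the methods. On a single instance, SVRG needs $\Omega(n+n^{2/3}L\Delta/\epsilon^2)$ evaluations under every adaptive choice of batch sizes, snapshots and step sizes of at most $10/L$. The same bound holds for SAGA with any constant parameters once $\epsilon$ is small, and with adaptive parameters in a wide range. The classical step sizes are also optimal up to a constant factor: above them, the objective can tend to $+\infty$ with high probability. The hard instance is built from ratchets that turn the noise of stale gradients into a lasting increase of the objective.

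## 1 Introduction

Variance reduction is a standard tool for empirical risk minimization. SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014) correct each sampled gradient with a gradient stored at an earlier point. They were designed for convex losses and later analyzed for the nonconvex problem

$$
\text{find } x \text{ with } \|\nabla f(x)\|\le\epsilon,\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{FS}
$$

where each $f_i$ is $L$-smooth and $f(x_0)-\inf f\le\Delta$. Allen-Zhu and Hazan (2016) and Reddi et al. (2016a,b) showed that $O(n+n^{2/3}L\Delta/\epsilon^2)$ gradient evaluations suffice.

The exponent $2/3$ was later lowered to $1/2$, but only by changing the estimator. Oracle lower bounds cannot tell whether that change is necessary, because they also apply to the faster methods. A loose analysis is a plausible explanation, since SAGA admits steps of order $1/L$ on convex sums while the nonconvex proofs require order $1/(Ln^{2/3})$. To our knowledge, no lower bound beyond the oracle bound was known for either method on (FS).

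We show that the exponent $2/3$ is exact. Our contributions are:

1. A lower bound of $\Omega(n+n^{2/3}L\Delta/\epsilon^2)$ for SVRG, with no logarithmic loss. One instance works for all adaptive parameter rules with steps of at most $10/L$, even rules that know the instance.
2. The same bound for SAGA, and for other rules that refresh a table of stored gradients.
3. The largest convergent step size of SVRG, loopless SVRG and SAGA, up to an absolute constant.

Section 2 reviews earlier work and Section 3 defines the methods. Section 4 gives the construction and treats SVRG, and Section 5 treats SAGA. All proofs are in the Appendix.

## 2 Related Work

**Stored-gradient methods.** The $n^{2/3}$ rate was proved for SVRG by Allen-Zhu and Hazan (2016) and Reddi et al. (2016a), and for SAGA by Reddi et al. (2016b). Li and Richtárik (2020) give a unified analysis that includes loopless SVRG (Kovalev et al., 2020). Our class of methods extends the memorization framework of Hofmann et al. (2015) to adaptive parameters. These works prove upper bounds, and we supply matching lower bounds.

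**Recursive estimators and oracle lower bounds.** SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) use the SARAH estimator (Nguyen et al., 2017) to reach $O(n+\sqrt nL\Delta/\epsilon^2)$. This rate is optimal under mean-squared smoothness (Fang et al., 2018; Zhou and Gu, 2019; Li et al., 2021) and under individual smoothness (Peng et al., 2026). For SVRG and SAGA, our bounds are larger by a factor $n^{1/6}$ in the leading term. They therefore separate the two families of estimators.

**Lower bounds for specific methods.** The closest work is that of Drori and Shamir (2020) on SGD, from which we take two ideas. First, a linear coordinate keeps the gradient large while noise in other coordinates raises the objective. Second, smooth interpolation makes the function bounded below. Their adversary chooses fresh noise at each step and fits the function to the step sizes. Here the noise is determined by $n$ fixed functions, vanishes at every snapshot, and is partly controlled by the method. Rectifying zero-mean noise with an asymmetric potential is the principle of Brownian ratchets in physics (Reimann, 2002).

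## 3 Preliminaries

### 3.1 Nonconvex Finite Sums

Let $\mathcal C_n(L,\Delta)$ be the class of tuples $(f_1,\dots,f_n)$, in any finite dimension, such that every $\nabla f_i$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. Throughout, we write

$$T:=L\Delta/\epsilon^2$$

and assume $T\ge4$.

### 3.2 Anchored Methods

**Definition 3.1 (Anchored Method).** Start at $x_0=0$ with anchors $\phi_{0,1}=\dots=\phi_{0,n}=0$. At each step $t\ge 0$:

1. Choose a step size $\eta_t\ge0$ and a batch size $b_t\in\{1,\dots,n\}$.
2. Draw a batch $I_t$ of $b_t$ indices uniformly, with or without replacement.
3. Set $x_{t+1}=x_t-\eta_tv_t$, where
$$v_t=\frac1{b_t}\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(\phi_{t,i})\big)+\frac1n\sum_{i=1}^n\nabla f_i(\phi_{t,i}).$$
4. Move some number $q_t\ge0$ of the anchors to new points.

The choices in steps 1 and 4 may depend on the whole past, on private randomness and on the functions $f_i$. In a *snapshot method*, all anchors coincide at every time. In a *table method*, every anchor is one of the iterates computed so far.

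Put
$$B_t=\sum_{s<t}b_s,\qquad Q_t=\sum_{s<t}q_s,\qquad \mathrm{cost}_t=n+B_t+Q_t .$$
Up to a constant factor, this is the usual count of gradient evaluations.

The three standard methods use a constant step $\eta$, a constant batch size $b$ and a refresh period $m\ge1$.

- **SVRG** moves all anchors to $x_{t+1}$ when $m$ divides $t+1$.
- **Loopless SVRG** moves all anchors to $x_t$ with probability $1/m$.
- **SAGA** moves the anchors in $I_t$, or in an independent batch of the same size, to $x_t$. For SAGA we set $m=n/b$.

The following upper bound is known in essence from the works cited above. The Appendix proves it in this form.

**Proposition 3.2 (Upper Bound).** *For each standard method, if $\eta L\le\frac1{10}\min\{1,(b/m^2)^{1/3}\}$, then $\sum_{t\ge0}\mathbb E\|\nabla f(x_t)\|^2\le2\Delta/\eta$.*

With $b=1$ and $m=n$, Markov's inequality gives an $\epsilon$-stationary iterate at cost $O(n+n^{2/3}T)$ with probability $0.99$.

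## 4 Ratchets: A Lower Bound for SVRG

This section builds a function of two variables that retains a part of any sufficiently large displacement. It then attaches copies of this function to each component $f_i$.

The ingredients are as follows.

- $H$ is the Huber function: $H(u)=u^2/2$ for $|u|\le1$, and $H(u)=|u|-1/2$ otherwise. Also $\widetilde H(u)=H((|u|-2)_+)$.
- $s$ is the $8$-periodic piecewise linear function through $(0,0),(2,2),(5,-1),(7,-1),(8,0)$. Its primitive $S(p)=\int_0^ps$ satisfies $S(p+8)=S(p)+1$. It is a staircase with a well on every step.
- $g$ is a fixed $C^\infty$ function with $0\le g'\le2$, $g=0$ on $[0,5]$, $g=1$ on $[6,8]$, and $g(p+8)=g(p)+1$. It counts the steps climbed.

For $0<\beta\le\ell$, put $p=w/\ell+\widetilde H(u/\ell)$. The *ratchet of scale $\ell$* and its *potential* are

$$
V_\ell(u,w)=\ell^2\big(2H(u/\ell)+S(p)\big),\qquad P_\ell(u,w)=\ell^2g(p)-\beta\ell H(u/\ell).
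$$

The ratchet is *at rest* if $|u|\le\ell$, and *active* otherwise. A kick to $u$, of either sign, moves $p$ up the staircase. Gradient steps then bring $u$ back while a well holds $p$ in place.

**Lemma 4.1 (Ratchet).** *Let $0\le\eta\le1/6$ and $(u',w')=(u,w)-\eta\nabla V_\ell(u,w)$.*

*(a) The gradient $\nabla V_\ell$ is $6$-Lipschitz, its entries are bounded by $4\ell$, and $V_\ell-\frac18\|\nabla V_\ell\|^2\ge P_\ell$. Also $\|\nabla P_\ell\|\le4\ell$, and $\nabla P_\ell$ is Lipschitz with an absolute constant.*

*(b) At rest, $|u'|\le\ell$ and $P_\ell(u',w')\ge P_\ell(u,w)$. When active, $P_\ell(u',w')\ge P_\ell(u,w)+\beta\ell\eta/2$.*

*(c) For every $\xi\in\mathbb R$,*
$$
P_\ell(u+\xi,w)-P_\ell(u,w)+\beta|\xi|\ \ge\
\begin{cases}\frac\ell8(|\xi|-13\ell)_+&\text{if }|u|\le2\ell,\\ -2\ell|\xi|&\text{always.}\end{cases}
$$

**The hard instance.** Fix a parameter $r$ and set
$$\ell_1=\frac{96}r,\qquad \ell_2=\frac1{1500},\qquad \beta=\frac1{8r},\qquad \mathcal J=\{1,2\}.$$
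A point $x$ consists of a coordinate $z$ and pairs $(u_{ij},w_{ij})$ for $i\le n$ and $j\in\mathcal J$. Define the vector $a_i$ by $\langle a_i,x\rangle=z+\sum_{j\in\mathcal J}u_{ij}$, and let

$$
\Phi(x)=-z+\sum_{i,j}V_{\ell_j}(u_{ij},w_{ij}),\qquad h_i(x)=-r^2\cos\frac{\langle a_i,x\rangle}r,\qquad \bar h=\frac1n\sum_ih_i. \tag{1}
$$

Up to rescaling, the components are $f_i=F+h_i-\bar h$, where $F$ is $\Phi$ smoothly truncated from below. Since $\|\nabla\Phi\|\ge1$ everywhere, a method must descend to the truncation before it can find a small gradient.

The following informal count explains the exponent. A step lowers $-z$ by $\eta$. If the anchors are at distance about $r$, each sampled index kicks its fine ratchet ($j=1$) by about $\eta r/b$. The batch then stores about $\eta\ell_1r-O(b\ell_1^2)$, which cancels the descent up to $O(b/r^2)$. To avoid the kicks, the method must spend $n$ evaluations whenever $z$ advances by $r$. So the descent per evaluation is $O(r^{-2}+r/n)$, which is $O(n^{-2/3})$ at $r=n^{1/3}$. An adaptive method could also exploit the noise in $z$, and the coarse ratchets ($j=2$) prevent this.

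**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $C\le r\le\sqrt n/20$ and $T\ge Cr$, and define*
$$R_t=C\Big(\frac{B_t}{r^2}+\frac{rQ_t}n\Big)-L\sum_{s<t}\eta_s .$$
*There is an instance in $\mathcal C_n(L,\Delta)$, of dimension $4n+1$, on which every snapshot method with $\eta_tL\le10$ satisfies the following with probability at least $1-e^{-T/(Cr)}$. For all $t$ such that $\max_{s\le t}R_s\le T/8$,*
$$\|\nabla f(x_t)\|\ge2\epsilon\qquad\text{and}\qquad f(x_t)\ge f(x_0)-\frac\Delta2-\frac{4\epsilon^2}LR_t. \tag{2}$$

Taking $r=n^{1/3}$ balances the cost of sampling against the cost of refreshing.

**Corollary 4.3 (Complexity of SVRG).** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $T\ge4$, some instance in $\mathcal C_n(L,\Delta)$ has the following property. For every snapshot method with $\eta_tL\le10$, with probability at least $0.99$, every $t$ with $\|\nabla f(x_t)\|\le\epsilon$ satisfies*
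$$\mathrm{cost}_t\ge c\Big(n+n^{2/3}\frac{L\Delta}{\epsilon^2}\Big). \tag{3}$$

## 5 Ratchets with a Gradient Table

This section extends the bound to anchors that differ from one another. The part $F-\bar h$ shared by all components then no longer cancels in $v_t$, and it adds noise to every ratchet. We keep only the fine ratchets, $\mathcal J=\{1\}$, and absorb the extra noise with a cap on the step size. For $b_t=1$, this cap is of order $n^{1/3}$ times the classical step.

**Theorem 5.1.** *For table methods with $\eta_tL\le\min\{10,\,b_tn^{-1/3}\}$, Theorem 4.2 holds with $r=n^{1/3}$ on an instance of dimension $2n+1$. Corollary 4.3 also holds for these methods.*

For constant parameters, the cap can be removed by using an instance of smaller curvature. If the step is large, $R_t\to-\infty$, and (2) gives a converse to Proposition 3.2.

**Corollary 5.2 (Step-Size Threshold).** *There is an absolute constant $C'$ with the following property. Consider a standard method with $bm\le n^{3/2}$, which always holds for SAGA, and suppose that*
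$$\eta L\ge C'\min\{1,(b/m^2)^{1/3}\}.$$
*For every $\Delta>0$ and all sufficiently small $\epsilon$, there is an instance in $\mathcal C_n(L,\Delta)$ on which, with probability at least $0.99$,*
$$\inf_t\|\nabla f(x_t)\|\ge2\epsilon\qquad\text{and}\qquad f(x_t)\to+\infty .$$

In particular, the largest convergent step of single-sample SAGA, and of single-sample SVRG with $m=n$, is $\Theta(1/(Ln^{2/3}))$.

**Corollary 5.3 (No Constant Tuning Helps).** *For each standard method and any constant parameters, there is an instance on which (3) holds for every $\epsilon$-stationary iterate, with probability at least $0.99$. For SVRG and loopless SVRG this is true whenever $T\ge4$. For SAGA it is true whenever $T\ge4$ if $\eta L\le bn^{-1/3}$, and for all sufficiently small $\epsilon$ otherwise.*

## 6 Conclusion

With optimal tuning, SVRG and SAGA have complexity $\Theta(n+n^{2/3}L\Delta/\epsilon^2)$ on smooth nonconvex sums. Their gap to recursive estimators is therefore real, and for SVRG it persists under adaptive tuning. The results concern the iterates under uniform sampling, and the absolute constants are large. They do not cover momentum, unbounded adaptive steps, or adaptive table methods above the cap of Theorem 5.1.

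## References

- Z. Allen-Zhu and E. Hazan (2016). Variance reduction for faster non-convex optimization. *ICML*.
- A. Defazio, F. Bach and S. Lacoste-Julien (2014). SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*.
- Y. Drori and O. Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML*.
- C. Fang, C. J. Li, Z. Lin and T. Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams (2015). Variance reduced stochastic gradient descent with neighbors. *NeurIPS*.
- R. Johnson and T. Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- D. Kovalev, S. Horváth and P. Richtárik (2020). Don't jump through hoops and remove those loops. *ALT*.
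- Z. Li, H. Bao, X. Zhang and P. Richtárik (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*.
- Z. Li and P. Richtárik (2020). A unified analysis of stochastic gradient methods for nonconvex federated optimization. arXiv:2006.07013.
- L. Nguyen, J. Liu, K. Scheinberg and M. Takáč (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Y. Peng, Z. Tang and W. Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- S. Reddi, A. Hefny, S. Sra, B. Póczos and A. Smola (2016a). Stochastic variance reduction for nonconvex optimization. *ICML*.
- S. Reddi, S. Sra, B. Póczos and A. Smola (2016b). Fast incremental method for nonconvex optimization. arXiv:1603.06159.
- P. Reimann (2002). Brownian motors: Noisy transport far from equilibrium. *Physics Reports* 361.
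- A. Taylor, J. Hendrickx and F. Glineur (2017). Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* 27.
- D. Zhou and Q. Gu (2019). Lower bounds for smooth nonconvex finite-sum optimization. *ICML*.

## Appendix A: Complexity Analysis

### A.1 Conventions

We write $\mathbb E_t$ for expectation given everything before $I_t$ is drawn. Let $N_i$ be the multiplicity of $i$ in $I_t$, and write $b=b_t$. With or without replacement, $\mathbb E_tN_i=b/n$. For vectors $\alpha_i$ fixed before the draw,

$$
\mathbb E_t\Big\|\sum_i\big(N_i-\tfrac bn\big)\alpha_i\Big\|^2\le\frac bn\sum_i\|\alpha_i\|^2,\qquad \Big\|\sum_i\big(N_i-\tfrac bn\big)\alpha_i\Big\|\le2b\max_i\|\alpha_i\|. \tag{4}
$$

We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^a$ with probability at most $e^{-a}$.

### A.2 Preliminary Lemmas

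**Proof of Lemma 4.1.** Dividing $u,w,\xi,\beta$ by $\ell$ reduces the claims to $\ell=1$, so we drop the subscript. Both $H$ and $\widetilde H$ are convex, and their derivatives are $1$-Lipschitz and bounded by $1$. Moreover $H'\widetilde H'=|\widetilde H'|$. We have
$$\nabla V=\big(2H'(u)+s(p)\widetilde H'(u),\ s(p)\big),\qquad -1\le s\le2 .$$

(a) The two entries are bounded by $4$ and $2$. The function $s$ is $1$-Lipschitz and $p$ is $\sqrt2$-Lipschitz in $(u,w)$. So $s(p)\,(\widetilde H'(u),1)$ is $4$-Lipschitz and $\nabla V$ is $6$-Lipschitz. The claims on $\nabla P=g'(p)(\widetilde H',1)-\beta(H',0)$ follow in the same way.

Next we show $S-g\ge s^2/2$. By periodicity it suffices to check $[0,8]$.

- On $[0,2]$ and $[7,8]$, equality holds.
- On $[2,5]$, we have $S\ge2$, $g=0$ and $s^2\le4$.
- On $[5,7]$, we have $S\ge3/2$, $g\le1$ and $s^2=1$.

Since also $H\ge H'^2/2$,
$$\|\nabla V\|^2\le8H'^2+3s^2\le16H+6(S-g)\le8(V-g(p))\le 8(V-P).$$

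(b) Let $p'=w'+\widetilde H(u')$. We first show $g(p')\ge g(p)$, and may assume $p\in[5,13)$. If $p\in[5,7]$, then $s(p)=-1$, and convexity of $\widetilde H$ gives
$$p'-p\ge-\eta\big(s+\widetilde H'(2H'+s\widetilde H')\big)=\eta\big(1-|\widetilde H'|\big)^2\ge0.$$
If $p\in(7,13)$, then $p'\ge p-6\eta\ge6$, so $g(p')\ge1=g(p)$.

At rest, $u'=(1-2\eta)u$, so $|u'|\le1$ and $H(u')\le H(u)$. When active, $\operatorname{sign}(u)\,\partial_uV\in[1,4]$. Hence $|u'|\le|u|-\eta$, and $H(u)-H(u')\ge\eta(1-\eta)\ge\eta/2$.

(c) The term $\beta H$ changes by at most $\beta|\xi|$, and $g(p)$ changes by at most $2|\xi|$. If $|u|\le2$, then $\widetilde H(u)=0$, so $p$ increases by $\widetilde H(u+\xi)\ge(|\xi|-5)_+$. Finally, $g(p+k)-g(p)\ge\lfloor k/8\rfloor\ge(k-8)_+/8$ for $k\ge0$. ∎

The next lemma is a form of the interpolation argument of Drori and Shamir (2020), which builds on Taylor et al. (2017).

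**Lemma A.1 (Truncation).** *Let $\Phi$ be $\Lambda$-smooth, and suppose that $A=\{x:\Phi(x)-\|\nabla\Phi(x)\|^2/(2\Lambda)\ge-D\}$ is nonempty. Then there is a $\Lambda$-smooth function $F\ge-D$ with $F=\Phi$ and $\nabla F=\nabla\Phi$ on $A$.*

*Proof.* Let $\psi(x)=\frac\Lambda2\|x\|^2$. For $a\in A$, let
$$M_a(x)=\Phi(a)+\langle\nabla\Phi(a),x-a\rangle+\psi(x-a),$$
so that $M_a\ge\max\{\Phi,-D\}$. Define $E=(\inf_{a\in A}(M_a+\psi))^{**}$ and $F=E-\psi$.

The function $\max\{\Phi,-D\}+\psi$ is convex and lies below every $M_a+\psi$. Hence $\max\{\Phi,-D\}\le F\le M_a$ for all $a\in A$. This forces $F(a)=\Phi(a)$ and $\nabla F(a)=\nabla\Phi(a)$.

The conjugate $E^*=\sup_a(M_a+\psi)^*$ is closed, proper and $\frac1{2\Lambda}$-strongly convex. So $E$ is convex and $2\Lambda$-smooth. By cocoercivity, $\nabla F=\nabla E-\Lambda\,\mathrm{id}$ is $\Lambda$-Lipschitz. ∎

**Lemma A.2 (Ramp).** *There is a one-dimensional instance in $\mathcal C_n(L,\Delta)$ on which, for every snapshot or table method, $|f'(x_t)|\le\epsilon$ implies $L\sum_{s<t}\eta_s>T/8$.*

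*Proof.* Take all components equal, with $f'(x)=-2\epsilon+L(x-\Delta/(4\epsilon))_+$. The initial gap is $\Delta/2+2\epsilon^2/L\le\Delta$. Until an iterate exceeds $\Delta/(4\epsilon)$, we have $v_t=f'(x_t)=-2\epsilon$. ∎

### A.3 One-Step Analysis

Assume $r\ge10^6$, $n\ge400r^2$ and $D\ge64r$. Then
$$r/n\le\beta\le\ell_1\le\ell_2 .$$
The function $\Phi$ in (1) is $6$-smooth. Let $A$ and $F$ be given by Lemma A.1 with $\Lambda=6$, and note that $0\in A$. Set $f_i=F+h_i-\bar h$. Since $\|a_i\|^2\le3$, each $f_i$ is $12$-smooth. Their average is $F$, and $F(0)-\inf F\le D$.

Let $y_{t,i}=\sin(\langle a_i,\phi_{t,i}\rangle/r)$ and $\bar y_t=\frac1n\sum_iy_{t,i}$. Define

$$
Z(z,y)=-z+3r\sin\frac{2z}r-12ry\cos\frac zr,\qquad \mathcal P(x)=\sum_{i,j}P_{\ell_j}(u_{ij},w_{ij}),
$$

$$
\Psi_t=Z(z_t,\bar y_t)+\mathcal P(x_t).
$$

Then $\Psi_0=0$. Since $Z\le-z+15r$ for $|y|\le1$, Lemma 4.1(a) gives

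$$\Phi(x_t)-\tfrac1{12}\|\nabla\Phi(x_t)\|^2\ge\Psi_t-16r. \tag{5}$$

Set $C_0=2\cdot10^4$ and $\lambda=1/(441r)$.

**Lemma A.3 (Drift of the Potential).** *There is an absolute constant $c_0\in(0,10^{-7}]$ with the following property. Suppose that $x_0,\dots,x_t\in A$ and that one of these holds:*

- *(S) the method is a snapshot method, $\mathcal J=\{1,2\}$ and $\eta_t\le c_0$;*
- *(T) the method is a table method, $\mathcal J=\{1\}$, $r=n^{1/3}$ and $\eta_t\le c_0\min\{1,b_t/r\}$.*

*Then*
$$\mathbb E_t\exp\Big(-\lambda\Big[\Psi_{t+1}-\Psi_t-\eta_t+\frac{C_0b_t}{r^2}+\frac{24rq_t}n\Big]\Big)\le1 .$$

*Proof.* We drop the index $t$, and all moments are conditional.

**Step 1: decomposition of the update.** Let $G=F-\bar h$ and $\omega_i=N_i/b-1/n$. Define
$$\delta_i=r\Big(\sin\frac{\langle a_i,x\rangle}r-y_i\Big),\qquad \xi_i=-\eta\omega_i\delta_i,\qquad k_i=\frac{\eta|\delta_i|}b .$$
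The estimator is $v=\nabla F(x)+\sum_i\omega_i(\nabla f_i(x)-\nabla f_i(\phi_i))$. We have $\sum_i\omega_i=0$ and $\nabla h_i(x)-\nabla h_i(\phi_i)=\delta_ia_i$. Hence the next iterate is

$$x^+=x'+\eta\sum_i\omega_i\nabla G(\phi_i)+\sum_i\xi_ia_i,\qquad x'=x-\eta\nabla\Phi(x). \tag{6}$$

The middle term vanishes in case (S). Let $\nu$ be its projection onto the ratchet coordinates, and write $z^+=z+\eta+\zeta$. Both $\nu$ and $\zeta$ have mean zero. From $|\delta_i|\le2r$ we get

$$bk_i\le2\eta r,\qquad \sum_i|\xi_i|\le4\eta r,\qquad \big||\xi_i|-N_ik_i\big|\le\frac{2\eta r}n\le\ell_1. \tag{7}$$

In case (T) the anchors lie in $A$. So each ratchet entry of $\nabla G(\phi_i)$ has size at most $4\ell_1+r/n\le5\ell_1$, and each entry of $\nu$ has size at most $10\eta\ell_1\le\ell_1$.

**Step 2: the ratchets.** Apply the three moves in (6) in order: the gradient step, then $\nu$, then the kicks $\xi_i$. By Lemma 4.1(a), the second move changes $\mathcal P$ by at least
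$$\Xi:=\langle\nabla\mathcal P(x'),\nu\rangle-C_P\|\nu\|^2,$$
where $C_P$ is an absolute constant. The terms $\beta|\xi_i|$ in Lemma 4.1(c) total at most $2\beta\cdot4\eta r=\eta$. Apart from these terms, the first and third moves contribute as follows.

- Suppose ratchet $(i,j)$ is at rest at $x$. Then $|u_{ij}|\le2\ell_j$ just before the kick. By (7), it contributes at least $\frac{\ell_j}8(|\xi_i|-13\ell_j)_+\ge N_i\frac{\ell_j}8(k_i-15\ell_j)_+$.
- Suppose it is active at $x$. By (7) and $n\ge400r^2$, it contributes at least $\frac{\ell_j\eta}{16r}-2\ell_j|\xi_i|\ge\frac{6\ell_j\eta r}n-2\ell_jN_ik_i$.

Accordingly, define
$$(c_{ij},Y_{ij})=\begin{cases}\big(0,\ \frac{\ell_j}8(k_i-15\ell_j)_+\big)&\text{at rest},\\[2pt] \big(6\ell_j\eta r/n,\ -2\ell_jk_i\big)&\text{when active.}\end{cases}$$
These quantities are fixed before the draw, and

$$\mathcal P(x^+)-\mathcal P(x)\ge-\eta+\Xi+\sum_{i,j}(c_{ij}+N_iY_{ij}). \tag{8}$$

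**Step 3: the coordinate $z$.** Let $\theta=z/r$, $d_i=|\sin\theta-y_i|$ and $\bar d=\frac1n\sum_id_i$. Then
$$Z':=\partial_zZ(z,\bar y)=5-12\sin\theta\,(\sin\theta-\bar y)\ge5-12\bar d .$$
Also $|Z'|\le19$, $|\partial_z^2Z|\le24/r$ and $|\partial_yZ|\le12r$. Moving $q$ anchors changes $\bar y$ by at most $2q/n$.

The Taylor remainder in $z$ is at most $\frac{24}r(\eta^2+\zeta^2)\le\eta+\frac{24}r\zeta^2$. Together with (8), this gives, on every sample path,

$$\Psi_{t+1}-\Psi_t+\frac{24rq}n\ \ge\ W:=Z'\cdot(\eta+\zeta)-\frac{24}r\zeta^2-2\eta+\Xi+\sum_{i,j}(c_{ij}+N_iY_{ij}). \tag{9}$$

**Step 4: the mean of $W$.** Put $\mu_{ij}=c_{ij}+\frac bnY_{ij}$, with $\mu_{i2}=0$ in case (T). By (7), every $\mu_{ij}$ is nonnegative, and an active ratchet has $\mu_{ij}\ge2\ell_j\eta r/n$. We claim that

$$n\big(\mu_{i1}+\tfrac12\mu_{i2}\big)\ge12\eta d_i-\eta-C_0b/r^2. \tag{10}$$

If some ratchet of index $i$ is active, the left side is at least $\ell_1\eta r=96\eta$. This suffices because $d_i\le2$. Otherwise $\sum_j|u_{ij}|\le1$, so $|\delta_i|\ge rd_i-1$. In that case
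$$n\mu_{i1}\ge\frac{12}r\big(\eta|\delta_i|-15\ell_1b\big)\ge12\eta d_i-\frac{12\eta}r-\frac{17280\,b}{r^2},$$
which proves (10). Averaging (10) over $i$ and using (9), we obtain
$$\mathbb EW\ge2\eta-\frac{C_0b}{r^2}+\frac12\sum_i\mu_{i2}-\frac{24}r\mathbb E\zeta^2+\mathbb E\Xi .$$

It now suffices to prove

$$|W-\mathbb EW|\le r\qquad\text{and}\qquad\frac{24}r\mathbb E\zeta^2-\mathbb E\Xi+\lambda\operatorname{Var}W\le\eta+\frac12\sum_i\mu_{i2}. \tag{11}$$

Indeed, $e^a\le1+a+a^2$ for $|a|\le1$. So (11) gives
$$\mathbb Ee^{-\lambda W}\le e^{-\lambda\mathbb EW+\lambda^2\operatorname{Var}W}\le e^{-\lambda(\eta-C_0b/r^2)},$$
and the lemma follows from (9).

**Step 5: proof of (11) in case (S).** Here $\Xi=0$ and $\zeta=\sum_i\xi_i$. Let $\sigma^2=\frac bn\sum_ik_i^2$. By (4) and (7), $\mathbb E\zeta^2\le\sigma^2$ and $|\zeta|\le4\eta r$. In particular, $\frac{24}r\zeta^2\le|\zeta|$.

Up to a term fixed before the draw,
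$$W=\sum_i\big(N_i-\tfrac bn\big)\alpha_i-\frac{24}r\zeta^2,\qquad \alpha_i=-Z'\frac{\eta\delta_i}b+Y_{i1}+Y_{i2}.$$
Since $|\alpha_i|\le20k_i$, (4) gives $\operatorname{Var}W\le(20\sigma+\sigma)^2=441\sigma^2$ and $|W-\mathbb EW|\le84\eta r\le r$.

The left side of the second inequality in (11) is therefore at most $25\sigma^2/r$. It remains to show, for each $i$, that

$$\frac{25bk_i^2}r\le\eta+\frac n2\mu_{i2}. \tag{12}$$

If $k_i\le1/50$, the left side is at most $50\eta k_i\le\eta$ by (7).

Now let $k_i>1/50=30\ell_2$. If ratchet $(i,2)$ is at rest, then $n\mu_{i2}\ge\ell_2bk_i/16$. If it is active, then $n\mu_{i2}\ge2\ell_2\eta r\ge\ell_2bk_i$. In both cases $\frac n2\mu_{i2}\ge bk_i/48000$. Since $25k_i/r\le50\eta\le1/48000$, (12) follows.

**Step 6: proof of (11) in case (T).** In this step, $O(\cdot)$ hides absolute constants that do not depend on $c_0$.

Since $n=r^3$, we have $n\ell_1^2=O(r)$. By Lemma 4.1(a) and Step 1, both $\nabla\mathcal P(x')$ and the ratchet part of each $\nabla G(\phi_i)$ have norm $O(\sqrt r)$. Also $|\partial_zG(\phi_i)|\le1+r$.

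Consequently, each of $\zeta$, $\langle\nabla\mathcal P(x'),\nu\rangle$ and $\sum_i(N_i-b/n)Y_{i1}$ has the form $\sum_i(N_i-b/n)\alpha_i$ with $|\alpha_i|=O(\eta r/b)$. By (4), each is bounded by $O(\eta r)$ and has second moment $O(\eta^2r^2/b)$.

By (4) again, the nonnegative variables $\zeta^2/r$ and $\|\nu\|^2$ are bounded by $O(\eta^2r)$ and have mean $O(\eta^2r/b)$. Their variances are therefore $O(\eta^4r^2/b)$.

Thus $|W-\mathbb EW|=O(\eta r)=O(c_0r)$. The left side of the second inequality in (11) is $O(\eta^2r/b)=O(c_0\eta)$. Both inequalities hold once $c_0$ is small enough. ∎

### A.4 Lower-Bound Theorems

**Proof of Theorem 4.2 and of the first claim of Theorem 5.1.** Set $K=10/c_0$, $C=C_0K$ and $D=T/(4K)$. The hypotheses imply $r\ge10^6$, $n\ge400r^2$ and $D\ge64r$. Rescale the components of Section A.3 to
$$x\mapsto\frac{4K\epsilon^2}Lf_i\Big(\frac L{2K\epsilon}x\Big).$$
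These functions are $L$-smooth because $K\ge12$. Their initial gap is at most $4K\epsilon^2D/L=\Delta$.

A method on the rescaled instance is a method on the original instance with steps $\eta_tL/K$. These steps satisfy (S) or (T), respectively. In the original coordinates, let $\tau=\inf\{t:x_t\notin A\}$.

By Lemma A.3 and the choice of $C$, the process $\exp(-\lambda(\Psi_t+R_t/K))$, stopped at $\tau$, is a nonnegative supermartingale started at $1$. Apply Ville's inequality. With probability at least $1-e^{-\lambda D/4}\ge1-e^{-T/(Cr)}$, we have $\Psi_t\ge-D/4-R_t/K$ for all finite $t\le\tau$. On this event, (5) and $16r\le D/4$ give

$$\Phi(x_t)-\tfrac1{12}\|\nabla\Phi(x_t)\|^2\ge-\frac D2-\frac{R_t}K\qquad(t\le\tau). \tag{13}$$

Suppose that $R_s\le T/8=KD/2$ for all $s\le t$. If $\tau\le t$, then (13) at time $\tau$ gives $x_\tau\in A$, a contradiction. So $\tau>t$. Hence $\|\nabla F(x_t)\|=\|\nabla\Phi(x_t)\|\ge1$ and $F(x_t)\ge-D/2-R_t/K$. Multiplying gradients by $2\epsilon$ and values by $4K\epsilon^2/L$ gives (2). ∎

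**Proof of Corollary 4.3 and of the second claim of Theorem 5.1.** Let $C_*$ be a large absolute constant.

If $n\ge C_*$ and $T\ge C_*n^{1/3}$, then $r=n^{1/3}$ is admissible and the failure probability is at most $0.01$. Outside the failure event, $\|\nabla f(x_t)\|\le\epsilon$ forces $R_s>T/8$ for some $s\le t$. Hence $B_t+Q_t>n^{2/3}T/(8C)$, which gives (3).

Otherwise, use Lemma A.2. It gives $\mathrm{cost}_t\ge n+t\ge n+T/80$. This implies (3) both when $n<C_*$ and when $T<C_*n^{1/3}$. ∎

### A.5 Constant Parameters

**Proof of Corollary 5.2.** *Large steps.* Suppose $\eta L\ge10$. Take $f_i(x)=\frac L2(x-x^*)^2$ with $x^*=\sqrt{2\Delta/L}$, so that $|f'(0)|\ge2\epsilon$. Snapshot methods reduce to gradient descent, and $|x_t-x^*|$ grows geometrically.

For SAGA, put $e_t=|x_t-x^*|$. Then $e_1=(\eta L-1)e_0$. For $t\ge1$, the anchors lie among $x_0,\dots,x_{t-1}$, so
$$e_{t+1}\ge(\eta L-1)e_t-2\eta L\max_{s<t}e_s .$$
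By induction, $e_{t+1}\ge4e_t$ for all $t$.

Now suppose $\eta L<10\le C'$, and put $\kappa=(b/m^2)^{1/3}$. Then $\eta L\ge C'\kappa$, and hence $(bm)^{1/3}\ge\sqrt{C'/10}$. We take $C'$ large compared with $C$.

*SVRG and loopless SVRG.* Apply Theorem 4.2 with $r=(bm)^{1/3}/20$, which is admissible for small $\epsilon$. For SVRG, $Q_t/n\le t/m$. For loopless SVRG, $\exp(Q_t/n-2t/m)$ is a supermartingale. So in both cases, with probability at least $1-e^{-T/(8Cr)}$,
$$\frac{Q_t}n\le\frac{2t}m+\frac T{8Cr}\quad\text{for all }t.$$
Since $b/r^2+2r/m\le401\kappa$, on this event
$$R_t\le\frac T8+(401C\kappa-\eta L)t\le\frac T8-\frac{\eta Lt}2 .$$
For small $\epsilon$, the two failure probabilities total at most $0.01$. Outside them, (2) holds for all $t$ and gives both conclusions.

*SAGA.* Here $bm=n$ and $\kappa=bn^{-2/3}$. Put $L'=4C\kappa/\eta\le L$. Since $n^{1/3}\ge4C$, we have $\eta L'\le\min\{10,bn^{-1/3}\}$. Apply Theorem 5.1 to $\mathcal C_n(L',\Delta)\subseteq\mathcal C_n(L,\Delta)$. As $Q_t\le B_t=bt$, we get $R_t\le-2C\kappa t$. For small $\epsilon$, (2) again gives both conclusions. ∎

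**Proof of Corollary 5.3.** If $\eta L\ge10$, the quadratic instance above never yields an $\epsilon$-stationary iterate. So let $\eta L<10$. Corollary 4.3 covers both versions of SVRG, and Theorem 5.1 covers SAGA with $\eta L\le bn^{-1/3}$.

For the remaining SAGA parameters, either Corollary 5.2 applies or $\eta L<C'bn^{-2/3}$. In the second case, Lemma A.2 gives
$$\mathrm{cost}_t\ge n+bt\ge n+\frac{n^{2/3}T}{8C'}.$$
Decreasing $c$ if necessary gives (3). ∎

### A.6 The Matching Upper Bound

**Proof of Proposition 3.2.** Let $e_t=v_t-\nabla f(x_t)$ and $\rho_t=\frac1n\sum_i\|x_t-\phi_{t,i}\|^2$. By (4), $\mathbb E_te_t=0$ and $\mathbb E_t\|e_t\|^2\le L^2\rho_t/b$. For a finite horizon $N$, put
$$\mathcal G=\sum_{t<N}\mathbb E\|\nabla f(x_t)\|^2,\qquad \mathcal E=\sum_{t<N}\mathbb E\|e_t\|^2 .$$
We claim that

$$\sum_{t<N}\mathbb E\rho_t\le40\eta^2m^2\mathcal G+20\eta^2m\,\mathcal E. \tag{14}$$

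For SVRG, $x_t-\phi_{t,i}$ is the sum of $-\eta(\nabla f(x_s)+e_s)$ over the fewer than $m$ earlier steps of the epoch. Cauchy–Schwarz for the gradients and orthogonality of the $e_s$ give (14).

For the other two methods, each anchor moves to $x_t$ with the same probability $\pi\ge1/(2m)$. Let $U$ be the set of moved anchors. Put $d_i=x_t-\phi_{t,i}$, $\bar d=\frac1n\sum_id_i$ and $d_U=\frac1n\sum_{i\in U}d_i$. Then
$$\rho_{t+1}=\frac1n\sum_{i\notin U}\|d_i\|^2-2\eta\langle\nabla f(x_t)+e_t,\ \bar d-d_U\rangle+\eta^2\|v_t\|^2 .$$
We have $\|\bar d-d_U\|^2\le\rho_t$, $\mathbb E_t\|d_U\|^2\le\pi\rho_t$ and $\mathbb E_t\langle e_t,\bar d\rangle=0$. Young's inequality, applied to the two remaining cross terms, gives
$$\mathbb E_t\rho_{t+1}\le\Big(1-\frac\pi2\Big)\rho_t+\frac{5\eta^2}\pi\|\nabla f(x_t)\|^2+5\eta^2\mathbb E_t\|e_t\|^2 .$$
Summing, with $\rho_0=0$, proves (14).

The step-size condition implies $(\eta L)^3m^2/b\le10^{-3}$ and $(\eta L)^2m/b\le10^{-2}$. So (14) yields $\mathcal E\le50(\eta L)^2m^2\mathcal G/b$. By smoothness of $f$,
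$$\Big(\eta-\frac{L\eta^2}2\Big)\mathcal G\le\Delta+\frac{L\eta^2}2\mathcal E\le\Delta+\frac\eta{40}\mathcal G .$$
Hence $\mathcal G\le2\Delta/\eta$ for every $N$. ∎
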